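# Learning Shadow Variables from Independently Shifted Environments: A Matroid Criterion for Generalizing Trial Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow variables allow the effect found in a randomized controlled trial (RCT) to be generalized to populations in which some effect modifiers are unrecorded. We study when such variables can be learned from data. Each target environment differs from the trial through the missing covariates and its own unknown nonlinear features of the continuous observed covariates. We do not assume that any features are shared or that any shadow variable exists.

Under smoothness and constant-rank conditions, and with probability one for shifts drawn independently from sufficiently diffuse laws, we find the exact number of features needed to explain any set of environments. This number is the rank function of a matroid, and each circuit of the matroid determines the shadow directions common to its members. A target effect is identified when the directions obtained for it satisfy completeness. For an environment in no circuit, every value strictly inside the no-assumption bounds fits the data without using more features than the truth.

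For categorical missing covariates, smooth models and a strengthened completeness condition, a two-stage estimator has error $O_P(n^{-1/2+\varepsilon})$ for any prescribed $\varepsilon>0$, at almost every polynomial perturbation of the log weights. Locally uniform root-$n$ estimation can be impossible.

## 1. Introduction

Generalizing an RCT to a target population requires adjustment for a *separating set*: covariates that account for the difference in treatment effects between the two populations. Part of this set is often recorded in the trial alone.

Li et al. (2025) address this problem with *shadow variables*. These are observed covariates that predict the missing ones but play no direct role in the shift. Their method searches for shadow variables by testing observed covariates, and they suggest representation learning as a next step.

The difficulty is that passing such a test does not establish validity. The test checks that some selection mechanism ignoring the candidate fits the data. Once nonlinear features are allowed, a single environment always passes, and it can be made to support any effect strictly inside the no-assumption bounds (Lemma 2.4). Existing guarantees therefore limit the search, typically to coordinates or linear combinations (Wang et al., 2021; Zhao et al., 2021; Chen et al., 2022). Tasche (2023b) lists the discovery of suitable feature transformations as an open problem.

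We show that comparing environments provides the missing evidence. Any $j$ environments can be explained by $j$ features, one for each. An explanation with fewer features is informative, because independent diffuse shifts almost surely do not admit one by accident. Call a minimal set of environments with such an explanation a *circuit*. We prove that every such explanation of a circuit recovers the true common shadow directions of its members. The analyst need not know the features, their dimensions, or which environments are related.

The contributions, under the regularity and diversity assumptions stated below, are as follows.

- We prove an exact formula for the number of features needed to explain a set of environments, and show that circuits identify shadow directions (Theorem 3.4). The missing covariates may be continuous.
- We characterize the target effects compatible with the observed circuits. Completeness gives point identification, and an environment in no circuit gains nothing (Theorem 3.7).
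- For smooth models with categorical missing covariates, we recover the circuits from samples. On strongly complete circuits we estimate the effects at a nearly parametric rate (Theorem 4.2), and we show that some loss relative to root-$n$ can be unavoidable (Proposition 4.4).

## 2. Preliminaries

### 2.1. Problem Formulation

Let $X\in\mathcal X=[0,1]^p$ be the common covariates and $U\in\mathcal U$ the missing covariates. The RCT records $(X,U,T,Y)$ with law $P$. Target environment $e\in[K]=\{1,\dots,K\}$ has covariate law $Q_e$ and records only $X$. This is Setting 1 of Li et al. (2025) with several targets.

Under $P$, the variable $X$ has a positive density, and $U$ has conditional density $f(u\mid x)>0$ with respect to a $\sigma$-finite measure $\nu$.

**Assumption 2.1. (Valid trial and separating set.)** Potential outcomes are bounded and $Y=Y(T)$. In the trial, $T$ is independent of $(X,U,Y(0),Y(1))$, with known $\zeta=P(T=1)\in(0,1)$. The function $\tau(u,x)=\mathbb E[Y(1)-Y(0)\mid U=u,X=x]$ is the same in the trial and in every target.

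Write $w_e=dQ_e/dP$ for the density ratio of $(U,X)$, and let $\widetilde Y=TY/\zeta-(1-T)Y/(1-\zeta)$. The target average treatment effect (TATE) is
$$\tau_e=\mathbb E_P[w_e(U,X)\,\tau(U,X)]=\mathbb E_P[w_e(U,X)\,\widetilde Y].$$
The data determine $P$ and the marginal ratios $r_e(x)=\int w_e(u,x)f(u\mid x)\,d\nu(u)$.

**Assumption 2.2. (Regularity.)** The following hold on a neighborhood of $\mathcal X$.

1. The map $x\mapsto f(\cdot\mid x)\in L^1(\nu)$ is $C^\infty$.
2. We have $w_e(u,x)=c_e\,g_e(u,\varphi_e(x))$, where $c_e$ is a normalizing constant and $\varphi_e$ is a $C^1$ submersion into $\mathbb R^{k_e}$, with $1\le k_e\le p$. The function $g_e$ is positive, bounded, measurable in $u$ and continuous in its second argument.
3. The function $\ell_e(x)=\log\int g_e(u,\varphi_e(x))f(u\mid x)\,d\nu(u)$ is $C^1$.
4. For every $S\subseteq[K]$, the Jacobian of $\varphi_S=(\varphi_e)_{e\in S}$ has constant rank $k(S)$.

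We call $Z_S(x)=\ker d\varphi_S(x)$ the *shadow directions* of $S$, and write $Z_e=Z_{\{e\}}$. The usual exclusion restriction is the case where $\varphi_e$ deletes some coordinates. We allow $\varphi_e(x)=x$, so Assumption 2.2 does not assert that a shadow variable exists.

### 2.2. TATE Identifiability in a Single Environment

**Definition 2.3. (Explanation.)** An *explanation* of $S\subseteq[K]$ consists of an open set $O\subseteq(0,1)^p$ of full measure and, for each $e\in S$:

- a $C^1$ map $\varphi'_e$ from $O$ into some Euclidean space;
- a bounded function $g'_e\ge0$ on $\mathcal U\times\varphi'_e(O)$, measurable in $u$ and continuous in its second argument.

These must satisfy
$$r_e(x)=\int g'_e(u,\varphi'_e(x))f(u\mid x)\,d\nu(u)\qquad(x\in O).\tag{1}$$
The *rank* of the explanation on $A\subseteq S$ is $\max_{x\in O}\operatorname{rank}d\varphi'_A(x)$. Its TATE for $e$ is $\mathbb E_P[g'_e(U,\varphi'_e(X))\,\tau(U,X)]$.

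An explanation is a full-data model that reproduces the observed laws. Piecewise smooth features, such as ReLU networks, are allowed. A $j$-dimensional representation shared by all of $S$ has rank at most $j$.

The interior of the no-assumption bounds on $\tau_e$ is
$$I_e=\Big(\mathbb E_{Q_e}\big[\operatorname*{ess\,inf}_u\tau(u,X)\big],\ \mathbb E_{Q_e}\big[\operatorname*{ess\,sup}_u\tau(u,X)\big]\Big).$$

**Lemma 2.4.** *Under Assumptions 2.1 and 2.2, for every $v\in I_e$, environment $e$ has an explanation with a scalar feature and TATE equal to $v$.*

The proof, in Appendix B, adapts the tilting construction of sensitivity analysis (Robins et al., 2000).

## 3. Extended TATE Identifiability Conditions

Two identical environments can always be explained by one feature, so some condition must exclude coincidences. We suppose that the shifts were drawn at random once, before any data were sampled. The analyst does not know their laws.

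**Assumption 3.1. (Diverse environments.)** With $P$ and the $\varphi_e$ fixed, $g_1,\dots,g_K$ are independent random functions. For $\rho\in(0,1/2]$, whenever $x_1,\dots,x_N\in\mathcal X$ satisfy $|\varphi_e(x_i)-\varphi_e(x_j)|\ge\rho$ for $i\ne j$, the vector $(\ell_e(x_i))_{i\le N}$ has a Lebesgue density bounded by $\Lambda(N,\rho)$. This is required in one of two forms:

- **(F)** $\mathcal U$ has $m<\infty$ elements, and the bound holds with $\Lambda(N,\rho)<\infty$ for $N=Km+p+1$.
- **(G)** $\mathcal U$ is arbitrary, and for some $\gamma>0$ the bound holds for all $N$ with $\Lambda(N,\rho)=\rho^{-\gamma N}$.

**Proposition 3.2.** *Let $g^0_1,\dots,g^0_K$ be any functions satisfying Assumption 2.2.*

*(a) Suppose $|\mathcal U|=m$ and each $g_e^0(u,\cdot)$ is $C^1$. Let $g_e(u,t)=g^0_e(u,t)\exp\xi_{eu}(t)$, where the $\xi_{eu}$ are polynomials of degree at most $Km+p$ whose coefficients are independent and uniform on a bounded interval. Then (F) holds.*

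*(b) Let $g_e(u,t)=g^0_e(u,t)\exp\xi_e(t)$, where the $\xi_e$ are independent Matérn Gaussian fields of smoothness greater than one. Then (G) holds.*

The proof is in Appendix C. The perturbations may be arbitrarily small. In (b) they leave every conditional law $Q_e(U\mid X)$ unchanged.

**Definition 3.3. (Circuits.)** Let $d(S)$ be the least rank of an explanation of $S$. The set $S$ is *compressible* if $d(S)<|S|$. A *circuit* is a minimal compressible set.

These objects depend only on the observed laws.

**Theorem 3.4. (Rank formula and recovery of shadow directions.)** *Under Assumptions 2.2 and 3.1, the following hold with probability one.*

*(a) For every $S\subseteq[K]$,*
$$d(S)=\min_{A\subseteq S}\big\{k(A)+|S\setminus A|\big\}.\tag{2}$$

*(b) The function $d$ is the rank function of a matroid. Its circuits are exactly the minimal sets $C$ with $k(C)<|C|$, and they satisfy $k(C)=|C|-1$.*

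*(c) For every circuit $C$, every explanation of $C$ of rank less than $|C|$ satisfies $\ker d\varphi'_C=Z_C$ on a dense open subset of $\mathcal X$.*

In particular, a circuit with at most $p$ members shows that a shadow variable exists, since $\dim Z_C=p+1-|C|$.

*Proof.* **Step 1. Upper bound.** Use the true explanation for $e\in A$. For $e\in S\setminus A$, take $\varphi'_e=r_e$ and $g'_e(u,t)=t$. The rank is at most $k(A)+|S\setminus A|$.

**Step 2. Accidental agreement.** Let $\mathcal F$ be the set of functions $x\mapsto\int h(u)f(u\mid x)\,d\nu(u)$ with $h\ge0$ bounded and measurable. On any level set of $\varphi'_S$, Equation (1) makes each $r_e$ agree with a member of $\mathcal F$. The next lemma, proved in Appendix D, shows that each accidental agreement costs one dimension.

**Lemma 3.5.** *With probability one, the following holds for all disjoint $A,B\subseteq[K]$ and all nonempty $C^1$ submanifolds $L\subseteq(0,1)^p$. Suppose that*

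1. *$\varphi_A$ is constant on $L$;*
2. *at some $x_0\in L$, none of the $d\varphi_e$, $e\in B$, vanishes on the tangent space of $L$;*
3. *for each $e\in B$, $r_e$ agrees on $L$ with a member of $\mathcal F$.*

*Then $\operatorname{codim}L\ge k(A)+|B|$.*

**Step 3. Lower bound.** Fix an explanation of $S$ and define
$$A(x)=\{e\in S:\ker d\varphi'_S(x)\subseteq Z_e(x)\}.$$
The rank of $d\varphi'_S$ is locally constant on a dense open set. Within that set, each condition $e\notin A(x)$ is open. Removing the boundaries of these finitely many open sets leaves a dense open set $O'$ on which $A(x)$ is also locally constant.

For $x\in O'$, let $L$ be a small connected piece of the level set of $\varphi'_S$ through $x$. By the constant rank theorem, it is a submanifold with tangent spaces $\ker d\varphi'_S$. Lemma 3.5 applies with $A=A(x)$ and $B=S\setminus A(x)$, and gives
$$\operatorname{rank}d\varphi'_S(x)\ge k(A(x))+|S\setminus A(x)|.\tag{3}$$
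This proves (a).

**Step 4. Circuits.** The function $k$ is the dimension of a sum of subspaces. It is therefore integer-valued, increasing and submodular, with $k(\emptyset)=0$. For any such function, the right side of (2) is a matroid rank function (the Edmonds–Rota construction; Oxley, 2011, Section 11.1).

By (2), $S$ is compressible exactly when it contains a set $A$ with $k(A)<|A|$. For a minimal such set $C$ and $e\in C$, we have $|C|>k(C)\ge k(C\setminus\{e\})\ge|C|-1$. This proves (b).

Finally, take $S=C$ and an explanation of rank less than $|C|$. Every proper subset $A$ of $C$ has $k(A)\ge|A|$, so (3) forces $A(x)=C$ on $O'$. Thus $\ker d\varphi'_C\subseteq Z_C$ there. The rank is at most $k(C)$, so equality holds. ∎

An environment may lie in several circuits, each of which supplies shadow directions for it.

**Definition 3.6. (Certified directions and completeness.)** Put
$$Z_e^*(x)=\sum_{\text{circuits }C\ni e}Z_C(x),$$
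with $Z_e^*=\{0\}$ if $e$ lies in no circuit.

We call $Z_e^*$ *complete* if the following holds for every open $V\subseteq(0,1)^p$ and $x\in V$. If $h$ is bounded and $\int h(u)f(u\mid y)\,d\nu(u)=0$ for every $y$ reachable from $x$ by a piecewise $C^1$ path in $V$ tangent to $Z^*_e$, then $h=0$ $\nu$-almost everywhere.

An explanation of $[K]$ is *parsimonious* if its rank on every circuit $C$ is less than $|C|$.

Completeness here is a local form of the usual condition for shadow variables.

**Theorem 3.7. (Identification of the TATE.)** *Under Assumptions 2.1, 2.2 and 3.1, the following hold with probability one.*

*(a) Each $Z_e^*$ is determined by the observed laws and is contained in $Z_e$. The true explanation is parsimonious.*

*(b) An explanation is parsimonious if and only if $d\varphi'_e$ vanishes on $Z_e^*$ for every $e$. Hence the values of $\tau_e$ under parsimonious explanations are exactly those available to an analyst who sees only target $e$ and is told that $Z_e^*$ consists of shadow directions.*

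*(c) If $Z_e^*$ is complete, every parsimonious explanation gives the true $Q_e$ and the true $\tau_e$.*

*(d) Let $B$ be the set of environments in no circuit. For any values $v_e\in I_e$, $e\in B$, there is an explanation with these TATEs whose rank on every $S\subseteq[K]$ is at most $k(S)$.*

*Proof.* **Step 1. Parts (a) and (b).** By constant rank, $Z_C(x)$ is continuous in $x$, so Theorem 3.4(c) determines it everywhere. Also $Z_C\subseteq Z_e$ for $e\in C$, and $k(C)<|C|$. This gives (a).

For a parsimonious explanation and $e\in C$, Theorem 3.4(c) shows that $d\varphi'_e$ vanishes on $Z_C$ on a dense set. By continuity it does so throughout $O$. Conversely, if every $d\varphi'_e$ with $e\in C$ vanishes on $Z_C$, the rank on $C$ is at most $k(C)<|C|$. For the last claim in (b), extend an explanation of $e$ by the true explanations of the other environments.

**Step 2. Part (c).** Fix $x\in O$. Both $\varphi_e$ and $\varphi'_e$ are constant along paths in $O$ tangent to $Z^*_e$. By (1), the function $h=g'_e(\cdot,\varphi'_e(x))-w_e(\cdot,x)$ integrates to zero against $f(\cdot\mid y)$ at every reachable $y$. Completeness gives $h=0$.

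**Step 3. Part (d).** In a matroid, $e$ lies in no circuit exactly when $d([K]\setminus\{e\})<d([K])$. By (2), this means that some minimizer of $A\mapsto k(A)-|A|$ omits $e$. Minimizers of a submodular function are closed under intersection, so $A^*=[K]\setminus B$ is a minimizer. Submodularity and minimality give, for every $S$,
$$k(S)-k(S\setminus B)\ \ge\ k(A^*\cup S)-k(A^*)\ \ge\ |S\cap B|.$$
Use the true explanation on $A^*$ and Lemma 2.4 on $B$. The rank on $S$ is at most $k(S\setminus B)+|S\cap B|\le k(S)$. ∎

## 4. Two-Stage TATE Estimation

We now observe $n$ independent units from the trial and from each target.

**Assumption 4.1. (Smooth categorical model.)** We have $\mathcal U=[m]$ with $m\ge2$, and $g_e$ has the polynomial form in Proposition 3.2(a). The joint trial density $\mu(x)\in\mathbb R^m$ of $(U,X)$ is positive. The functions $\mu$, $\varphi_e$ and $g^0_e(u,\cdot)$ are $C^\infty$ on neighborhoods of their domains.

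Write $\pi(x)=(P(U=u\mid X=x))_u$. Let $W_S(x)=(w_e(u,x))_{e\in S,\,u\in[m]}$ be the weight matrix. The vector of target densities of $X$ is $q_S=W_S\mu$.

A circuit $C$ is *strongly complete* if no nonzero linear combination of the entries of $\pi$ vanishes to infinite order along a level set of $\varphi_C$ at any point of $\mathcal X$. For analytic $\pi$ and $\varphi_C$, it suffices that the entries of $\pi$ are linearly independent on every open piece of a level set.

### 4.1. Stage I: Finding the Circuits

Fix an integer $\beta>p$ and a radius $R$. Obtain $\hat\mu$ and $\hat q_e$ by projecting the empirical measures onto piecewise polynomials of degree less than $\beta$, on a grid of mesh $1/\lceil n^{1/(2\beta+2p)}\rceil$.

For nonempty $S$, let
$$\mathcal W_S=\big\{W':\mathcal X\to[0,\infty)^{|S|\times m}\ :\ \|W'\|_{C^\beta}\le R,\ \operatorname{rank}dW'<|S|\text{ everywhere}\big\}.$$
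Let $\widehat W_S$ minimize $\|\hat q_S-W'\hat\mu\|_\infty$ over $\mathcal W_S$ to within $1/n$. Declare $S$ compressible if the attained value is at most $n^{-1/4}$. The estimated circuits are the minimal declared sets.

### 4.2. Stage II: Estimating the TATE

For an estimated circuit $C$ and $e\in C$, average over the trial sample:
$$\hat\tau_{e,C}=\frac1n\sum_{i=1}^n\big[\widehat W_C(X_i)\big]_{e,U_i}\,\widetilde Y_i.$$

**Theorem 4.2. (Nearly parametric rate.)** *Under Assumptions 2.1, 2.2 and 4.1, the following holds for Lebesgue-almost every coefficient vector of the polynomials $\xi_{eu}$. For each $\varepsilon>0$ there is $\beta_0$ such that, if $\beta\ge\beta_0$ and $R\ge\|W_{[K]}\|_{C^\beta}$, then:*

*(a) the estimated circuits equal the true circuits with probability tending to one;*

*(b) for every strongly complete circuit $C$ and every $e\in C$,*
$$\|\widehat W_C-W_C\|_\infty+|\hat\tau_{e,C}-\tau_e|=O_P(n^{-1/2+\varepsilon}).$$

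The main ingredient is a stability inequality whose exponent approaches one.

**Lemma 4.3.** *In the setting of Theorem 4.2, let $C$ be a strongly complete circuit. There are $J\in\mathbb N$ and $\kappa>0$ with the following property for almost every coefficient vector. If $\theta=(\beta-J)/(\beta+p/\kappa)>1/2$, then for each $R$ there is $M<\infty$ such that*
$$\|W'-W_C\|_\infty\le M\,\|(W'-W_C)\pi\|_\infty^{\theta}\qquad\text{for all }W'\in\mathcal W_C.$$

Theorem 4.2 is pointwise in the model. The next result shows that no estimator attains the root-$n$ rate locally uniformly in general.

**Proposition 4.4.** *Let $p=m=K=2$. There are a trial law, a common scalar feature satisfying strong completeness, and a nonempty $C^1$-open set of smooth weights based on that feature with the following property. For each $W$ in this set and each integer $\beta\ge2$, there are smooth weights $W^{(n)}\to W$, bounded in $C^\beta$ and each based on a common scalar feature, such that no estimator of $\tau_1$ has error $o_P(n^{-1/2+1/(4\beta+6)})$ under both $W$ and $W^{(n)}$.*

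The proofs are in Appendices E–G.

## 5. Examples

**A common feature.** Suppose all environments share one $k$-dimensional feature. Then $d(S)=\min\{k,|S|\}$, and the circuits are the sets of size $k+1$. Under completeness, $k+1$ environments identify every TATE. With at most $k$ environments, every value in $I_e$ remains possible.

**No common shadow variable.** Let $p=3$ and $U\mid X\sim N((X_2,X_3),I_2)$. Take
$$\varphi_1=x_1,\qquad\varphi_2=\varphi_3=(x_1,x_2),\qquad\varphi_4=\varphi_5=(x_1,x_3).$$
No shadow direction is common to all five environments, and no other environment has the same feature map as the first. The circuits are $\{1,2,3\}$, $\{1,4,5\}$ and $\{2,3,4,5\}$. The first certifies the $x_3$ direction and the second the $x_2$ direction. Neither is complete alone. Their sum $Z_1^*$ is complete, by completeness of the Gaussian location family, so $\tau_1$ is identified.

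**Why (G) is quantitative.** Let $U\mid X\sim N(X_1,1)$ and $\varphi_e=x_2$. Put $g_e(u,t)=1+\sum_{j\ge1}a_{ej}\cos(t/j)$, with independent $a_{ej}$ uniform on $[0,2^{-j-1}]$. For distinct $t_i\in[0,1]$, the vectors $(\cos(t_i/j))_{i\le N}$ span $\mathbb R^N$ by analyticity. Hence every $\Lambda(N,\rho)$ can be taken finite. Nevertheless,
$$\varphi'_e=x_2-x_1,\qquad g'_e(u,t)=1+\sum_j a_{ej}\exp\{1/(2j^2)\}\cos\{(t+u)/j\}$$
is a second explanation of rank one, for any $K$, with different level sets. For continuous $U$, finite density bounds alone are therefore insufficient.

## 6. Conclusion

Under regularity and independent diffuse shifts, a minimal set of environments that needs fewer features than it has members reveals its true common shadow directions. These sets are the circuits of an observable matroid. They identify target effects under completeness, with no prior choice of shadow variable.

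There are three main limitations. Assumption 3.1 is substantive, and environments with linked shifts can produce false circuits. Theorem 3.7(d) concerns unrestricted features, so prior knowledge such as linearity may identify more. The rate is proved only for categorical missing covariates and fixed $p$, and we make no claim that Stage I can be computed efficiently.

## A. Related Work

Identification with a given shadow variable is developed by d'Haultfœuille (2010) and Miao et al. (2024). Chen et al. (2026) obtain bounds when such a variable is weak. Our use of completeness in Theorem 3.7(c) is the standard argument from this literature. What is new is the recovery of the directions to which it applies.

Methods that search for a shadow variable use a parametric selection model (Wang et al., 2021), a parametric outcome model (Chen and Shao, 2025), or linear features with a semiparametric selection model (Zhao et al., 2021). Yu et al. (2025) allow invalid members in a finite list of proxies. Li et al. (2024) generate nonlinear representations until they pass a test.

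With $U$ read as a class label, our model is a nonlinear version of sparse joint shift (Chen et al., 2022; Tasche, 2023a). The uniqueness theorems there require a rank condition after conditioning on both the true and the competing features. That condition fails when the two together determine $X$, a case that Theorem 3.4 covers. Tasche (2022) shows that factorizable shift is not identified from one target, which is closely related to Lemma 2.4.

Nonlinear ICA also uses multiple environments to identify representations (Khemakhem et al., 2020; Li et al., 2023). Those results assume conditionally independent latent components that can be recovered from the observations. Here $U$ cannot be recovered from $X$, and the features need not be independent.

The covering argument in Appendix D is in the spirit of Sauer et al. (1991). Proposition 3.2(b) is an instance of strong local nondeterminism (Pitt, 1978). The count of leading terms in Appendix E is the familiar proof of the Cauchy–Davenport bound in an ordered group.

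## B. Proof of Lemma 2.4

Partition $\mathcal X$, up to a null set, into finitely many open dyadic cubes $V_i$. Let $h(u,x)=h_i(u)$ on $V_i$, where each $h_i$ is measurable and bounded away from zero and infinity. The function
$$s(x)=r_e(x)\Big/\int h(u,x)f(u\mid x)\,d\nu(u)$$
is $C^1$ on each cube and takes values in some interval $(0,M]$.

On $V_i$ put $\varphi'_e=s+2iM$, and for $t\in\varphi'_e(V_i)$ put $g'_e(u,t)=h_i(u)(t-2iM)$. The images of different cubes are separated, so this is an explanation. Its TATE is
$$v(h)=\mathbb E_{Q_e}\left[\frac{\int\tau(u,X)h(u,X)f(u\mid X)\,d\nu}{\int h(u,X)f(u\mid X)\,d\nu}\right].$$

These step functions $h$ form a convex set, and $v$ is continuous along segments. The attainable values therefore form an interval.

For fixed $\lambda$, the dyadic averages in $x$ of $\exp(\lambda\tau)$ converge to it almost everywhere. By dominated convergence, $v(\exp(\lambda\tau))$ lies in the closure of the attainable interval. As $\lambda\to\pm\infty$, these values tend to the endpoints of $I_e$. ∎

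## C. Proof of Proposition 3.2

(a) The value $\ell_e(x_i)$ equals $\xi_{e1}(\varphi_e(x_i))$ plus a function of the differences $\xi_{eu}-\xi_{e1}$. The coefficients of $\xi_{e1}$ and of these differences have a bounded joint density with bounded support.

Evaluation at $N$ distinct points maps the polynomials of degree at most $N-1$ onto $\mathbb R^N$. Its $N$th singular value is bounded below on the compact set of $\rho$-separated configurations. Integrating first over $\xi_{e1}$ gives the density bound.

(b) Let $\alpha>1$ be the smoothness. The paths are $C^1$, and the reproducing kernel Hilbert space is the Sobolev space $H^{\alpha+k_e/2}$.

Put $t_i=\varphi_e(x_i)$. A rescaled smooth bump $\chi$, equal to one at $t_i$ and supported in the open ball of radius $\rho$, has norm at most $M\rho^{-\alpha}$. For any coefficients $a_j$, the Cauchy–Schwarz inequality gives
$$1=\chi(t_i)-\sum_{j\ne i}a_j\chi(t_j)\le M\rho^{-\alpha}\operatorname{sd}\Big(\xi_e(t_i)-\sum_{j\ne i}a_j\xi_e(t_j)\Big).$$
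Every successive conditional standard deviation is thus at least $\rho^\alpha/M$. The joint density is at most $(M\rho^{-\alpha})^N\le\rho^{-\gamma N}$ for large enough $\gamma$. The vector $(\ell_e(x_i))_i$ is a deterministic translate of $(\xi_e(t_i))_i$. ∎

## D. Proof of Lemma 3.5

The family of all submanifolds is too large for a union bound. We instead record where $L$ crosses $N$ fixed slices. Each crossing must satisfy more equations than it has free coordinates.

**Step 1. Reduction to countably many events.** For each $A$, the constant rank theorem gives countably many deterministic $C^1$ charts $\Psi:[0,1]^p\to(0,1)^p$ whose interiors cover $(0,1)^p$. In each chart, $\varphi_A$ is an injective function of the first $k(A)$ coordinates, denoted $t$.

Suppose $L$ violates the conclusion. Near $x_0$ it lies in a slice $\{t=t_0\}$, within which it has codimension $j\le|B|-1$. In particular, $B$ is nonempty. After permuting the remaining coordinates, $L$ is locally a graph
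$$\{\Psi(t_0,y,z(y))\},\qquad z(y)\in[0,1]^j.$$

A real vector space is not a finite union of proper subspaces. So there is a direction in $y$ along which every $\varphi_e$, $e\in B$, has nonzero derivative on the graph. By continuity, we can choose a short segment $y(s)$, $0\le s\le1$, with rational endpoints, along which some coordinate of each such $\varphi_e$ has derivative bounded away from zero.

Let $\mathcal F_M\subset\mathcal F$ correspond to $0\le h\le M$. For some integer $M\ge2$, the following event $E_N$ then occurs for every $N$, with $\rho=1/(MN)$:

> Each $\ell_e$, $e\in B$, is bounded by $M$ and $M$-Lipschitz. There are $t_0\in[0,1]^{k(A)}$, $z_1,\dots,z_N\in[0,1]^j$ and $F_e\in\mathcal F_M$ such that, for every $e\in B$, the points $x_i=\Psi(t_0,y(i/N),z_i)$ have $2\rho$-separated images under $\varphi_e$ and satisfy $\exp\ell_e(x_i)=F_e(x_i)$.

Here $c_e$ has been absorbed into $F_e$. There are countably many choices of $A$, $B$, $j$, chart, permutation, segment and $M$. It suffices to show that $\inf_N\Pr^*(E_N)=0$ for each choice, where $\Pr^*$ is outer probability. The constants $M_1,M_2,M_3$ below do not depend on $N$ or $\delta$.

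**Step 2. Discretization.** By Assumption 2.2, $\mathcal F_M$ is bounded in $C^a(\mathcal X)$ for every $a$. Let $\mathcal N(\delta)$ be its covering number in the supremum norm.

Round $t_0$, the $z_i$ and the $F_e$ to fixed $\delta$-nets. There are at most $(2/\delta)^{p+jN}\mathcal N(\delta)^K$ outcomes. If $\delta/\rho$ is below a fixed constant, the rounded points $\tilde x_i$ still have $\rho$-separated images. On $E_N$,
$$|\exp\ell_e(\tilde x_i)-\tilde F_e(\tilde x_i)|\le M_1\delta,\qquad\ell_e(\tilde x_i)\ge-M.$$
For each outcome, this confines every $\ell_e(\tilde x_i)$ to a deterministic interval of length $M_2\delta$.

We may assume $\Lambda\ge1$. Independence across environments and $|B|-j\ge1$ give
$$\Pr{}^*(E_N)\le(2/\delta)^p\,\mathcal N(\delta)^K\,\Lambda(N,\rho)^K\,(M_3\delta)^N.\tag{4}$$

**Step 3. Case (F).** Here $\mathcal N(\delta)=O(\delta^{-m})$. For $N=Km+p+1$, the bound (4) is $O(\delta)$. Let $\delta\to0$.

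**Step 4. Case (G).** Bounded subsets of $C^a([0,1]^p)$ satisfy $\log\mathcal N(\delta)=O(\delta^{-p/a})$ (Kolmogorov and Tikhomirov, 1959). Take $\delta=\rho^{K\gamma+2}$ and $a\ge2p(K\gamma+2)$. Then (4) is at most $\exp\{O(\sqrt N)\}(M_3\rho^2)^N$, which tends to zero. ∎

## E. Proof of Lemma 4.3

We use two published results.

- **Rado's theorem (1942).** If subspaces $T_e$ satisfy $\dim\sum_{e\in A}T_e\ge|A|$ for every subset $A$ of a finite index set, there are linearly independent vectors $v_e\in T_e$.
- **The Remez inequality (Brudnyi and Ganzburg, 1973).** For a polynomial $F$ of degree at most $s$ on a convex body $V\subset\mathbb R^a$ and a measurable $E\subseteq V$ of positive measure, $\sup_V|F|\le(4a|V|/|E|)^s\sup_E|F|$.

Relabel $C=\{1,\dots,k+1\}$, where $k=k(C)$. Divide row $e$ of both $W=W_C$ and $W'$ by $c_e$. This changes only constants and preserves ranks. Put $\Delta=W'-W$. Constants $M$ may change from line to line but do not depend on $W'$.

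Cover $\mathcal X$ by finitely many closed subcubes, each with smooth coordinates $(t,z)\in\mathbb R^k\times\mathbb R^{p-k}$ on a neighborhood, in which $\varphi_C$ is an injective function of $t$ alone. Steps 1–4 take place on one subcube. There $\partial_zW=0$.

**Step 1. A linear map that is generically injective.** For an array $\Theta=(\Theta_{eiu})$, define $(k+1)\times m$ matrices
$$[\Gamma_a]_{eu}=\sum_{i\le k_e}\partial_{t_a}\varphi_{e,i}(x)\,\Theta_{eiu},\qquad a=1,\dots,k.$$
At the true value $\Theta(x)=(\partial_ig_e(u,\varphi_e(x)))$, we have $\Gamma_a=\partial_{t_a}W(x)$. For a $(k+1)\times m$ matrix $G$, put
$$H_{x,\Theta}G=\Big(G\pi(x),\ \big\{\partial_z^\alpha\det[G\pi,\Gamma_1\pi,\dots,\Gamma_k\pi](x)\big\}_{|\alpha|\le J}\Big),$$
where the derivatives act on $\pi$ only. We claim that there is $J\ge1$ such that, for every $x$, some $\Theta$ makes $H_{x,\Theta}$ injective.

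Fix $x$, and let $T_e\subseteq\mathbb R^k$ be the row space of $\partial_t\varphi_e(x)$. Proper subsets $A$ of $C$ satisfy $k(A)\ge|A|$. By Rado's theorem, each $\omega_e=\det(v_{e'})_{e'\ne e}$ is a nonzero polynomial on $\prod_eT_e$. Choose $v_e\in T_e$ with all $\omega_e\ne0$.

Let $\mathcal V$ be the span of the Taylor series in $z$, at $x$, of the entries of $\pi$. By strong completeness, $\dim\mathcal V=m$. Also $1\in\mathcal V$.

Order exponents by the graded lexicographic order, and define the *order* of a nonzero series as its least exponent. Orders add under multiplication. By Gaussian elimination, $\mathcal V$ has exactly $m$ orders, $0=o_1<\dots<o_m$. Pick $\psi\in\mathcal V$ of order $o_m$; its constant term is zero. Since $v_e\in T_e$ and $1+e\psi\in\mathcal V$, we can choose $\Theta$ so that
$$(\Gamma_a\pi)_e=v_{e,a}\,(1+e\psi).$$
Expanding along the first column gives the identity of series
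$$\det[G\pi,\Gamma_1\pi,\dots,\Gamma_k\pi]=\sum_e\pm\,\omega_e\,(G\pi)_e\prod_{e'\ne e}(1+e'\psi).\tag{5}$$

By Lagrange interpolation, the products in (5) span the same space as $1,\psi,\dots,\psi^k$. As a linear map of $G$, (5) therefore has image $\sum_{j=0}^k\mathcal V\psi^j$. This image contains series of all orders $o_i+jo_m$, and these take $(k+1)(m-1)+1$ distinct values. Series of distinct orders are linearly independent, so the kernel has dimension at most $k$.

The kernel contains $\Gamma_1,\dots,\Gamma_k$, and the vectors $\Gamma_a\pi(x)=(v_{e,a})_e$ are independent. Hence the kernel is the span of the $\Gamma_a$, and the further condition $G\pi(x)=0$ forces $G=0$.

Since $G$ ranges over a finite-dimensional space, finitely many Taylor coefficients suffice. Injectivity persists near $x$, so compactness gives a single $J$. This proves the claim.

**Step 2. Degeneracy is rare.** Let $\mathcal D(x,\Theta)=\det(H_{x,\Theta}^\top H_{x,\Theta})$. For every $x$, this is a nonzero polynomial in $\Theta$, of degree at most some $s_0$, with coefficients continuous in $x$. Put $D(x)=\mathcal D(x,\Theta(x))$.

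Draw the coefficients of the $\xi_{eu}$ uniformly from a cube. Given the coefficients of degree at least two, the value and gradient of $\xi_{eu}$ at $\varphi_e(x)$ are a volume-preserving affine image of the remaining coefficients. Since
$$\nabla g_e=g_e\,(\nabla\log g_e^0+\nabla\xi_{eu}),$$
the array $\Theta(x)$ has bounded density and bounded support, uniformly in $x$.

On a fixed ball containing these supports, $\sup|\mathcal D(x,\cdot)|$ is bounded below by compactness. The Remez inequality then gives $\Pr(|D(x)|\le\lambda)\le M\lambda^{1/s_0}$, uniformly in $x$. With $\kappa=1/(2s_0)$, Fubini's theorem yields
$$\int|D(x)|^{-\kappa}\,dx<\infty\tag{6}$$
almost surely. Exhausting the coefficient space by cubes, (6) and Theorem 3.4 hold for almost every coefficient vector. Fix such a vector. We take the same $J$ and $\kappa$ for all subcubes.

**Step 3. Linearization of the rank constraint.** Put $\eta=\|\Delta\|_{C^J}$ and $\sigma=\|\Delta\pi\|_{C^J}+\eta^2$. With $\Gamma_a=\partial_{t_a}W$, define
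$$\Phi(x,y)=\det[\Delta(x)\pi(y),\Gamma_1(x)\pi(y),\dots,\Gamma_k(x)\pi(y)].$$

Because $\operatorname{rank}dW'\le k$, the $k+1$ matrices
$$\partial_{z_i}\Delta,\quad\Gamma_1+\partial_{t_1}\Delta,\quad\dots,\quad\Gamma_k+\partial_{t_k}\Delta$$
are linearly dependent at each $x$. Their products with $\pi(y)$ therefore have determinant zero.

Expand this determinant and use $\partial_z\Gamma_a=0$. The $z_i$-derivative of $\Phi$ in its first argument is then a sum of terms, each containing at least two first derivatives of $\Delta$ as factors. That derivative, and all its further derivatives of order at most $J-1$, are $O(\eta^2)$.

The first column of $\Phi(x,x)$ is $\Delta\pi$, so $x\mapsto\Phi(x,x)$ has $C^J$ norm $O(\|\Delta\pi\|_{C^J})$. Apply $\partial_z^\alpha$ to it, with $|\alpha|\le J$. The term in which all derivatives fall on the second argument is the corresponding component of $H_{x,\Theta(x)}\Delta(x)$. Every other term is $O(\eta^2)$.

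Thus $|H_{x,\Theta(x)}\Delta(x)|\le M\sigma$. Multiplying by $\operatorname{adj}(H^\top H)H^\top$ gives
$$|D(x)|\,|\Delta(x)|\le M\sigma.\tag{7}$$

**Step 4. Interpolation across the zeros of $D$.** By (6), for a small constant $c$, the set $\{|D|\le ch^{p/\kappa}\}$ has measure at most $h^p/2$. By (7), $|\Delta|\le M\sigma h^{-p/\kappa}$ on at least half of any cube of side $h$.

On such a cube, $\Delta$ is within $Mh^\beta$ of a polynomial of degree less than $\beta$. The Remez inequality gives
$$\|\Delta\|_\infty\le M(\sigma h^{-p/\kappa}+h^\beta).$$
Take $h$ to be a small constant times $\sigma^{1/(\beta+p/\kappa)}$, or let $h\to0$ if $\sigma=0$. Then $\|\Delta\|_\infty\le M\sigma^{\beta/(\beta+p/\kappa)}$.

On bounded subsets of $C^\beta$, the standard interpolation inequality gives $\|F\|_{C^J}\le M\|F\|_\infty^{1-J/\beta}$. Apply it to $\Delta\pi$ and $\Delta$, and combine the subcubes:
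$$\|\Delta\|_\infty\le M\big(\|\Delta\pi\|_\infty^\theta+\|\Delta\|_\infty^{2\theta}\big).$$
Since $2\theta>1$, the last term can be absorbed whenever $\|\Delta\|_\infty\le c_0$, for some $c_0>0$.

**Step 5. Distant candidates.** Suppose a sequence in $\mathcal W_C$ had $\|\Delta\|_\infty\ge c_0$ and $\|\Delta\pi\|_\infty\to0$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$. With the constants $c_e$ restored, its limit $W'$ is an explanation of $C$ of rank less than $|C|$: take row $e$ of $W'$ as $\varphi'_e$, and $g'_e(u,t)=t_u$.

By Theorem 3.4(c) and continuity, $\partial_zW'=0$. At each interior $x$, therefore, $\Delta(x)\pi(y)=0$ for all nearby $y$ on the same level set of $\varphi_C$. Strong completeness gives $\Delta=0$, a contradiction.

So $\|\Delta\pi\|_\infty$ is bounded below when $\|\Delta\|_\infty\ge c_0$. As $\Delta$ is bounded, enlarging $M$ completes the proof. ∎

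## F. Proof of Theorem 4.2

**Step 1. Density estimates.** For mesh $h$, an orthonormal basis $(b_j)$ of the piecewise polynomials satisfies $\sum_jb_j(x)^2\le Mh^{-p}$. The coefficient variances sum to $O(h^{-p}/n)$. By the Cauchy–Schwarz inequality, the uniform stochastic error is $O_P(h^{-p}n^{-1/2})$. The bias is $O(h^\beta)$. All density estimates thus have uniform error $O_P(\delta_n)$, where
$$\delta_n=n^{-\beta/(2\beta+2p)}=o(n^{-1/4}).$$

**Step 2. Circuits.** If $S$ is not compressible, then $\inf_{W'\in\mathcal W_S}\|q_S-W'\mu\|_\infty>0$. Otherwise a $C^1$ limit would be an explanation of rank less than $|S|$, as in Step 5 of Appendix E.

If $C$ is a circuit, then $W_C\in\mathcal W_C$ by Theorem 3.4(b), and its empirical residual is $O_P(\delta_n)$. With probability tending to one, every circuit is declared and no incompressible set is declared. The minimal declared sets are then the circuits.

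**Step 3. Rate.** The triangle inequality gives $\|(\widehat W_C-W_C)\mu\|_\infty=O_P(\delta_n)$. The trial density of $X$ is bounded below, so the same holds with $\pi$ in place of $\mu$. Lemma 4.3 gives $\|\widehat W_C-W_C\|_\infty=O_P(\delta_n^\theta)$.

Since $\widetilde Y$ is bounded,
$$|\hat\tau_{e,C}-\tau_e|\le M\|\widehat W_C-W_C\|_\infty+O_P(n^{-1/2}).$$
The exponent $\theta\beta/(2\beta+2p)$ tends to $1/2$ as $\beta\to\infty$. ∎

## G. Proof of Proposition 4.4

Let $X=(t,z)$ be uniform and $U\in\{0,1\}$. Here write $\pi=P(U=1\mid X)=(1+z)/3$, and take $\tau(u,x)=u$. The common feature is $t$, which satisfies strong completeness. The weights of the two environments form the vector $w(u,x)=a(t)+u\,b(t)\in\mathbb R^2$.

Consider the open set where the weights are positive, $\dot a_1>0$, $\dot a_1+\dot b_1>0$, and $\det[\dot a,\dot b]$ takes both signs. It contains $a=(1+t,1)$, $b=(0,(t-\tfrac12)^2)$ after normalization. For each member there is an interior $t_0$ with $\dot b(t_0)=cv$, where $v=\dot a(t_0)$, $v_1>0$ and $c>-1$.

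Let $s(t)=h^\beta\chi((t-t_0)/h)$, where $\chi\ge0$ is a nonzero smooth bump supported in $[-1,1]$. Define
$$\tilde\varphi=t-\frac{\pi\,s(t)}{1+c\pi},\qquad\tilde w(u,x)=a(\tilde\varphi)+u\{b(\tilde\varphi)+s(\tilde\varphi)v\}.$$
For small $h$, the map $\tilde\varphi$ is a submersion, and $\tilde w$ is positive and bounded in $C^\beta$. Outside the strip $|t-t_0|\le h$, we have $\tilde w=w$. Inside it, Taylor's theorem and $\beta\ge2$ give
$$\tilde w-w=s(t)\,v\,\frac{u-\pi}{1+c\pi}+O(h^{\beta+1}).$$

The leading term has conditional mean zero given $X$. The observed ratios therefore change by $O(h^{\beta+1})$ on a strip of width $2h$. Renormalization multiplies each weight by $1+O(h^{\beta+2})$. The $\chi^2$ divergence per target observation is $O(h^{2\beta+3})$, and the trial law is unchanged. The first TATE changes by
$$v_1\,\mathbb E_P\left[s(t)\,\frac{\pi(1-\pi)}{1+c\pi}\right]+O(h^{\beta+2})\ \asymp\ h^{\beta+1}.$$

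Take $h=n^{-1/(2\beta+3)}$. The $\chi^2$ divergence between the full samples is bounded, so the perturbed laws are contiguous to the original ones. An estimator within $o_P(h^{\beta+1})$ of the original TATE under the original laws remains so under the perturbed laws. It then misses the perturbed TATE by order $h^{\beta+1}=n^{-1/2+1/(4\beta+6)}$. ∎
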